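\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\cX{\mathcal{X}}
\def\cA{\mathcal{A}}
\def\cG{\mathcal{G}}
\def\cM{\mathcal{M}}
\def\cB{\mathcal{B}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}

\title{A Sperner bound for the polarization of independent,
non-identical channels over prime alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ar\i kan's transform of length $N=2^n$ is applied, unmodified, to $N$
independent but otherwise arbitrary channels whose input alphabet has a fixed
prime size. We show that at most $(1+o(1))\binom{n}{\lfloor n/2\rfloor}$ of the
synthesized channels have symmetric capacity in a fixed interval
$(\delta,1-\delta)$, and that $\binom{n}{\lfloor n/2\rfloor}$ is attained. We
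then prove that ordinary polar codes, with the information set matched to the
channels, achieve the average symmetric capacity of every such sequence, and we
determine their worst-case performance. The gap to capacity is
$\Theta(1/\sqrt n)$. For a fixed rate $R$ and average symmetric capacity $C$,
with $0<R<C<1$, the block error probability is
$\exp(-n^{(\Gamma/4+o(1))\sqrt n})$, where $\Gamma=\Phi^{-1}(C)-\Phi^{-1}(R)$
and $\Phi$ is the standard normal distribution function.
\end{abstract}

\section{Introduction and Main Results}

When a polar code \cite{Arikan2009,STA2009} is used over $N$ copies of one
channel, its error probability decays roughly exponentially in $\sqrt N$
\cite{AT2009}, and its gap to the symmetric capacity can be made polynomially
small in $N$ \cite{HAU2014,GV2015}. For a prime alphabet size $q$,
\c Sa\c so\u glu \cite{Sasoglu2010} derived the underlying polarization theorem
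from one inequality. If $(X_1,Y_1)$ and $(X_2,Y_2)$ are independent, and both
$H(X_i\mid Y_i)$ are bounded away from their extreme values, then
$H(X_1+X_2\mid Y_1,Y_2)$ exceeds the \emph{larger} of the two by a definite
amount. The inequality is applied there to identically distributed pairs, but
it does not require them to be so. We ask how much of the theory of polar codes
survives in the full generality of this inequality, where all $N$ channels may
differ.

Fix a prime $q$ and let $\cX=\{0,\dotsc,q-1\}$, with addition modulo $q$.
Entropies are to the base $q$, and $\ln$ is the natural logarithm. The positive
constants $c_q$ and $K_q$ depend on $q$ alone. A \emph{pair} $W=(X;Y)$ consists
of a random variable $X\in\cX$ and arbitrary side information $Y$. We write
$H(W)=H(X\mid Y)\in[0,1]$. From independent pairs $W_1$, $W_2$ one forms
\begin{equation}
\label{eqn:step}
W^-=(X_1+X_2;\,Y_1,Y_2),\qquad W^+=(X_2;\,X_1+X_2,Y_1,Y_2).
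\end{equation}

Let $N=2^n$ and $Q_n=\{0,1\}^n$. We write $|x|$ for the Hamming weight and
$\preceq$ for the coordinatewise order. A \emph{$j$-edge} $(x,x')$ consists of
two points of $Q_n$ that differ only in coordinate $j$, with $x_j=0$ and
$x'_j=1$. Place independent pairs $(X_x;Y_x)$ at the points of $Q_n$. In step
$j=1,\dotsc,n$, apply \eqref{eqn:step} to the pairs at $x$ and $x'$ for every
$j$-edge, storing $W^-$ at $x$ and $W^+$ at $x'$. The two pairs being combined
depend on disjoint sets of inputs, so they are independent. This is Ar\i kan's
transform, and the pair finally stored at $s\in Q_n$ has entropy
$$
H_s=H(U_s\mid U_{<s},Y),\qquad U_s=\sum_{x\succeq s}X_x .
$$
Here $Y=(Y_x)_{x\in Q_n}$, and $U_{<s}$ collects the $U_r$ with $r$
lexicographically before $s$. Put
$$
\bar I=1-\frac1N\sum_xH(X_x\mid Y_x).
$$

A sequence of channels gives such pairs by taking each $X_x$ uniform and $Y_x$
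the output of channel $x$. Then $\bar I$ is the average symmetric capacity. The
\emph{polar code} with information set $\cA\subseteq Q_n$ carries uniform data
on $(U_s)_{s\in\cA}$ and has rate $|\cA|/N$. The set $\cA$ may depend on the
channels. The other $U_s$ are chosen uniformly and revealed to the receiver,
and error probabilities are averaged over this choice. For a distribution $p$
on $\cX$, let $\varepsilon(p)=1-\max_ip(i)$. Since
$\varepsilon(p)\le-\ln\max_ip(i)\le H(p)\ln q$, the usual union bound for
successive cancellation (SC) decoding gives
\begin{equation}
\label{eqn:union}
P_e\le\ln q\sum_{s\in\cA}H_s .
\end{equation}

For binary inputs, Alsan and Telatar \cite{AlsanTelatar2016} proved that
non-identical channels polarize; see also \cite{Zhao2018}. As Mahdavifar
\cite{Mahdavifar2020} points out, this does not give a coding theorem, because
\eqref{eqn:union} calls for entropies well below $1/N$. He obtains a coding
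theorem, with a polynomial gap to capacity, by changing the transform: the
channels are sorted by reliability before each step, and some combinations are
skipped. Random permutations between the steps are used in
\cite{Ozyilkan2026}. To our knowledge, it has remained open how fast the
transform itself polarizes an arbitrary sequence, and whether the codes it
defines achieve $\bar I$. We answer both questions. The first answer involves
$$
\sigma_n=\binom{n}{\lfloor n/2\rfloor}=(1+o(1))\sqrt{\frac2{\pi n}}\,N,
$$
which by Sperner's theorem is the largest size of an antichain in $Q_n$.

\begin{theorem}
\label{thm:sperner}
For $n\ge2$, $0<\delta<1/2$, and any $N$ independent pairs,
$$
\#\{s\colon\delta<H_s<1-\delta\}\le\sigma_n+K_q\frac{N\ln^3n}{\delta n}.
$$
For every $n$ there are $N$ erasure channels for which $H_s=1/2$ at exactly
$\sigma_n$ indices.
\end{theorem}

\begin{theorem}
\label{thm:gap}
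There is an $n_0(q)$ such that, for $n\ge n_0(q)$ and any $N$ independent
pairs,
\begin{align}
\#\{s\colon H_s\le\exp(-n^{9/8})\}&\ge(\bar I-7/\sqrt n)N,
\label{eqn:low}\\
\#\{s\colon H_s\ge1-\exp(-n^{9/8})\}&\ge(1-\bar I-7/\sqrt n)N.
\label{eqn:high}
\end{align}
In particular, any $N$ independent channels admit a polar code of rate at least
$\bar I-7/\sqrt n$ whose SC error probability is at most
$N\exp(-n^{9/8})\ln q=o(1)$. Conversely, for every $n$ there are $N$ erasure
channels over which every polar code of rate above $\bar I-1/(4\sqrt n)$ has
error probability at least $1/4$, with any decoder.
\end{theorem}

Thus a blocklength $2^{\Theta(1/\epsilon^2)}$ is necessary and sufficient, in
the worst case, to operate within $\epsilon$ of $\bar I$. Some modification
such as that of \cite{Mahdavifar2020} is therefore needed for polynomial
speed, but none is needed to achieve capacity.

The error probability at a fixed rate can also be determined. Let $P_n(R,C)$ be
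the supremum, over all sequences of $N$ independent channels with
$\bar I\ge C$, of the smallest error probability of a polar code of rate at
least $R$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}
\label{thm:error}
For fixed $0<R<C<1$, under either SC or maximum-likelihood decoding,
$$
\lim_{n\to\infty}\frac{\ln\ln\big(1/P_n(R,C)\big)}{\sqrt n\,\ln n}
=\frac{\Phi^{-1}(C)-\Phi^{-1}(R)}4 .
$$
\end{theorem}

The theorems rest on two lemmas. The first is a quantitative form of
\c Sa\c so\u glu's inequality. For identically distributed pairs, a bound
without the logarithm is proved in \cite{GV2015}.

\begin{lemma}
\label{lem:entropy}
Let $W_1$, $W_2$ be independent pairs whose entropies are $a\le b$, in either
order. Then $H(W^-)=b+\Delta$ and $H(W^+)=a-\Delta$, where
$$
\Delta\ge c_q\frac{a(1-b)}{\ln(e/a)} .
$$
Here $0<c_q\le1$, and the right side is read as $0$ when $a=0$.
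\end{lemma}

When $a=0$ or $b=1$, necessarily $\Delta=0$, and \eqref{eqn:step} merely sorts
the two entropies. An unpolarized channel can therefore pass through the whole
transform unchanged if it only ever meets polarized ones. Our main task is to
bound the number of channels that can do so, exactly or approximately.

Call $h_0,\dotsc,h_n\colon Q_n\to[0,1]$ a \emph{spreading process} of depth $n$
if, for every $j$ and every $j$-edge $(x,x')$,
$$
h_j(x)=b+\Delta,\qquad h_j(x')=a-\Delta\qquad\text{for some }\Delta\ge0,
$$
where $a\le b$ are the values of $h_{j-1}$ at the ends of the edge. We call each
of these $nN/2$ operations a \emph{gate}. The sum $\sum_xh_j(x)$ does not
depend on $j$.

\begin{lemma}
\label{lem:main}
Let $n\ge2$, $\Lambda\ge1$ and $0<\kappa\le1$. Consider a spreading process of
depth $n$ in which $\Delta\ge\kappa a(1-b)$ at every gate with
$\min\{a,1-b\}\ge n^{-\Lambda}$. Put $E=N\Lambda\ln n/(\kappa^2n)$. Then, for
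all $\eta,\delta\in(0,1)$,
\begin{equation}
\label{eqn:count}
\#\{x\colon\eta<h_n(x)<1-\delta\}
\le\Big(1+\frac1n\Big)\sigma_n+\frac{18E}{\min\{\delta,\eta^{1/\Lambda}\}} .
\end{equation}
Moreover,
\begin{equation}
\label{eqn:good}
\#\{x\colon h_n(x)\le e^{-\Lambda}\}\ge\sum_x(1-h_0(x))-\sigma_n-54E\ln n .
\end{equation}
\end{lemma}

The lemmas are proved in Sections~\ref{sec:entropy} and~\ref{sec:main}. By
Lemma~\ref{lem:entropy}, the entropies of the stored pairs form a spreading
process, and for every $\Lambda\ge1$ the hypothesis of Lemma~\ref{lem:main}
holds with
\begin{equation}
\label{eqn:kappa}
\kappa=\frac{c_q}{1+\Lambda\ln n}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sperner}]
The upper bound follows from \eqref{eqn:count} and \eqref{eqn:kappa} with
$\Lambda=1$ and $\eta=\delta$. For the example, let $w=\lfloor n/2\rfloor$, and
let channel $x$ erase its input with probability
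\begin{equation}
\label{eqn:example}
h_0(x)=\begin{cases}1,&|x|<w,\\ 1/2,&|x|=w,\\ 0,&|x|>w.\end{cases}
\end{equation}
This probability is also the entropy of the pair. Every edge $(x,x')$ has
$h_0(x)=1$ or $h_0(x')=0$. Its values are therefore already in order, and they
force $\Delta=0$. Hence $h_0=h_1=\dotsb=h_n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}
\label{sec:gap}

Applied to entropies, \eqref{eqn:good} does not reach the threshold $1/N$ at an
acceptable loss of rate. We will apply it once to entropies, and three more
times to an auxiliary spreading process that bounds the reliabilities on a
coarser scale.

For a pair $W=(X;Y)$, let $P$ be the random posterior distribution of $X$ given
$Y$. Let $\hat P(k)=\sum_iP(i)\zeta^{ki}$, where $\zeta$ is a primitive $q$th
root of unity. Define
$$
S(W)=\E\Big[\Big(\sum_i\sqrt{P(i)}\Big)^2\Big]-1,\qquad
T(W)=\E\sum_{k\ne0}|\hat P(k)| .
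$$
Up to normalization, these are the Bhattacharyya parameter of \cite{STA2009}
and the Fourier parameter of \cite{MoriTanaka2014}. We need their properties
for unequal pairs, so we include the proofs.

\begin{lemma}
\label{lem:parameters}
Every pair satisfies
\begin{equation}
\label{eqn:compare}
H\ln q\le S\le K_q\sqrt H,\qquad (1-H)\ln q\le T\le K_q\sqrt{1-H}.
\end{equation}
For independent pairs, with $S_i=S(W_i)$, $S^\pm=S(W^\pm)$, and likewise for
$T$,
\begin{align}
S^-&\le S_1+S_2+S_1S_2,&S^+&\le\min\{S_1,S_2,S_1S_2\},\label{eqn:S}\\
T^+&\le T_1+T_2+T_1T_2,&T^-&\le\min\{T_1,T_2,T_1T_2\}.\label{eqn:T}
\end{align}
\end{lemma}

\begin{proof}
For a distribution $p$, Jensen's inequality gives
$$
H(p)\ln q\le2\ln\sum_i\sqrt{p(i)}\le\Big(\sum_i\sqrt{p(i)}\Big)^2-1 .
$$
Since $\sum_i\sqrt{p(i)}\le1+\sqrt{q\varepsilon(p)}$, the right side is at most
$3q\sqrt{\varepsilon(p)}\le3q\sqrt{H(p)\ln q}$. Let $u$ be the uniform
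distribution. Bounding divergence by $\chi^2$-divergence,
\begin{equation}
\label{eqn:chi}
(1-H(p))\ln q\le q\|p-u\|_2^2=\sum_{k\ne0}|\hat p(k)|^2
\le\sum_{k\ne0}|\hat p(k)| .
\end{equation}
By Pinsker's inequality, $|\hat p(k)|\le\|p-u\|_1\le\sqrt{2(1-H(p))\ln q}$ for
$k\ne0$. Averaging over the posterior, and using the concavity of the square
root, we obtain \eqref{eqn:compare}.

Let $p$ and $r$ be the posteriors of $X_1$ and $X_2$; they are independent.
The posterior for $W^-$ is the cyclic convolution $p*r$. The bound on $S^-$
follows from
$\sum_v\sqrt{(p*r)(v)}\le\sum_i\sqrt{p(i)}\,\sum_i\sqrt{r(i)}$. The bound on
$T^-$ follows from $T^-=\sum_{k\ne0}\E|\hat p(k)|\,\E|\hat r(k)|$, in which
every factor is at most $1$.

Given $Y_1,Y_2$, the probability that $X_1+X_2=v$ and $X_2=i$ is $p(v-i)r(i)$.
Write $S=\sum_{d\ne0}Z_d$, where $Z_d=\E\sum_i\sqrt{P(i)P(i+d)}\in[0,1]$. Then
$$
Z_d(W^+)=\E\sum_{v,i}\sqrt{p(v-i)r(i)\,p(v-i-d)r(i+d)}=Z_d(W_1)Z_d(W_2),
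$$
which gives the bound on $S^+$. Finally, Fourier inversion of $p$ gives
$$
1+T^+=\E\sum_{v,k}\Big|\sum_ip(v-i)r(i)\zeta^{ki}\Big|
\le\E\sum_{v,k}\frac1q\sum_l|\hat p(l)||\hat r(k+l)|=(1+T_1)(1+T_2).
$$
\end{proof}

Any $m$ consecutive steps of the transform act separately on the $2^{n-m}$
subcubes obtained by fixing the other coordinates. We can apply
\eqref{eqn:good} with depth $m$ to each subcube and add the results. Provided
that
\begin{equation}
\label{eqn:small}
\Lambda\kappa^{-2}\ln^2m=o(\sqrt m),
\end{equation}
the subtracted terms add up to $\rho_mN$. Here and below, $\rho_m$ denotes a
quantity of the form $(1+o(1))\sqrt{2/(\pi m)}$ that depends only on $m$ and
$q$.

\begin{lemma}
\label{lem:amplify}
Let $m\ge2$, $k+m\le n$ and $L\ge4$. If $\alpha N$ of the pairs stored after
step $k$ have $S\le(em)^{-L}$, then at least $(\alpha-\rho_m)N$ of those stored
after step $k+m$ have $S\le\exp(-Lm^{1/3})$.
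\end{lemma}

\begin{proof}
Assign the value $g=1/m$ to the given $\alpha N$ positions and $g=1$ to the
others. During steps $k+1,\dotsc,k+m$, update $g$ as a spreading process with
$$
\Delta=\min\{a/2,\,1-b\}\ge a(1-b)/2 .
$$
We claim that at all times
\begin{equation}
\label{eqn:invariant}
S\le(g/e)^L\quad\text{at every position where }g<1 .
\end{equation}
This holds initially. Consider a gate whose inputs have $g$-values $a\le b$,
and let $S_a$, $S_b$ be the parameters of the corresponding pairs.

If $b=1$, the outputs have $g$-values $1$ and $a$, and \eqref{eqn:invariant} is
preserved because $S^+\le S_a$.

If $b<1$, both inputs obey the bound in \eqref{eqn:invariant}. By \eqref{eqn:S},
$$
S^+\le S_aS_b\le(a/e)^Le^{-L}\le\big((a-\Delta)/e\big)^L .
$$
For the other output there is nothing to check unless $b+\Delta<1$. In that
case $\Delta=a/2$, and
$$
S^-\le S_b+2S_a\le e^{-L}(b^L+2a^L)\le\big((b+a/2)/e\big)^L,
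$$
since $(b+a/2)^L\ge b^L+(L/2)ab^{L-1}$ and $L\ge4$. This proves
\eqref{eqn:invariant}.

Now apply \eqref{eqn:good} to $g$ with $\kappa=1/2$ and $\Lambda=m^{1/3}$,
which satisfy \eqref{eqn:small}. Initially $\sum(1-g)\ge(\alpha-1/m)N$.
Absorbing $1/m$ into $\rho_m$, we find that at least $(\alpha-\rho_m)N$
positions end with $g\le\exp(-m^{1/3})$. The lemma follows from
\eqref{eqn:invariant}.
\end{proof}

\begin{remark}
Comparison with a simpler numerical process is also used in \cite{AT2009} and
\cite{Mahdavifar2020}. The process above is chosen to be a spreading process
itself, so that each use costs only $\rho_m$ in rate, whatever the value of
$L$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $m=\lfloor n/4\rfloor$ be large. The first $n-4m$ steps preserve the
average entropy. Divide the remaining steps into four groups of $m$.

In the first group, apply \eqref{eqn:good} to the entropies with
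$\Lambda=m^{1/7}$. By \eqref{eqn:kappa}, the left side of \eqref{eqn:small} is
$O(m^{3/7}\ln^4m)$, so that condition holds. Thus at least $(\bar I-\rho_m)N$
pairs have $H\le\exp(-m^{1/7})$. By \eqref{eqn:compare}, they have
$\ln(1/S)\ge m^{1/7}/3$.

In each of the other three groups, Lemma~\ref{lem:amplify} multiplies this
lower bound on $\ln(1/S)$ by $m^{1/3}/\ln(em)$, at the cost of $\rho_mN$ pairs.
At the end, at least $(\bar I-4\rho_m)N$ pairs satisfy
$$
\ln(1/S)\ge\frac{m^{8/7}}{3\ln^3(em)}\ge n^{9/8}+1 .
$$
We have $H\le S/\ln2\le eS$ and $4\rho_m\sqrt n\to8\sqrt{2/\pi}<7$. This proves
\eqref{eqn:low}, and the claim about codes follows from \eqref{eqn:union}.

For \eqref{eqn:high}, replace every entropy $H$ by $1-H$ and every position by
its complement. The result is again a spreading process. At each gate $a$ and
$1-b$ are exchanged, so the hypothesis of Lemma~\ref{lem:main} is unaffected.
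By Lemma~\ref{lem:parameters}, the argument above applies with $T$ in place of
$S$.

For the converse, note that the inverse transform is
$X_x=\sum_{s\succeq x}(-1)^{|s|-|x|}U_s$. Hence $U_s$ affects only the $X_x$
with $x\preceq s$. Over erasure channels, on the event that all these symbols
are erased, $U_s$ is independent of the outputs and of the other $U_r$.
Therefore, for every decoder and every $s\in\cA$,
\begin{equation}
\label{eqn:erased}
P_e\ge\tfrac12\Pr[\text{every position }x\preceq s\text{ is erased}].
\end{equation}
The channels \eqref{eqn:example} have
$\bar IN=\#\{x\colon|x|>w\}+\sigma_n/2$, and $\sigma_n\ge N/(2\sqrt n)$. A code
of rate above $\bar I-1/(4\sqrt n)$ must therefore have some $s\in\cA$ with
$|s|\le w$. For this $s$ the probability in \eqref{eqn:erased} is at least
$1/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:error}}

Put $\Gamma=\Phi^{-1}(C)-\Phi^{-1}(R)$. It is enough to prove achievability for
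SC decoding and the converse for an arbitrary decoder.

\subsection{Achievability}

All estimates below are uniform over sequences with $\bar I\ge C$. Let
$k=\lceil n^{9/10}\rceil$ and $m=n-k$. Apply \eqref{eqn:low} to each of the
$2^m$ transforms of length $2^k$ that make up the first $k$ steps. Since
$k^{9/8}\ge n^{81/80}$, it follows from \eqref{eqn:compare} that after step $k$
there is a set $A_k$ of at least $(C-o(1))N$ positions at which
$S\le3^{-n}/e$.

Let $d_k$ be the indicator of $A_k$. For $j>k$ and each $j$-edge $(x,x')$, set
$$
d_j(x)=\min\{d_{j-1}(x),d_{j-1}(x')\},\qquad
d_j(x')=d_{j-1}(x)+d_{j-1}(x'),
$$
and let $A_j=\{x\colon d_j(x)\ge1\}$. Each step only sorts the indicator of
$A_{j-1}$ along edges, so $|A_n|=|A_k|$. We make two claims, each proved by
induction on $j\ge k$.

First, the pair stored at $x\in A_j$ after step $j$ satisfies
\begin{equation}
\label{eqn:distance}
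S\le(3^{j-n}/e)^{d_j(x)} .
\end{equation}
For a plus output, use $S^+\le S_1S_2$ if both inputs lie in $A_{j-1}$, and
$S^+\le\min\{S_1,S_2\}$ if only one does. A minus output lies in $A_j$ only if
both inputs lie in $A_{j-1}$. Then $S_1,S_2\le1$, so
$S^-\le3\max\{S_1,S_2\}$, which gives \eqref{eqn:distance}.

Second, let $D_j(x)$ be the set of $y\preceq x$ that agree with $x$ outside
coordinates $k+1,\dotsc,j$. Then
\begin{equation}
\label{eqn:footprint}
d_j(x)\ge|A_j\cap D_j(x)| .
\end{equation}
This is a form of the footprint bound \cite{GeilHoholdt2000}. To verify it,
take a $j$-edge $(x,x')$ and identify $D_{j-1}(x)$ with $D_{j-1}(x')$ along
$j$-edges. Let $F$ and $F'$ be the traces of $A_{j-1}$ on these two sets. The
traces of $A_j$ on them are $F\cap F'$ and $F\cup F'$. Since
$D_j(x)=D_{j-1}(x)$ and $D_j(x')=D_{j-1}(x)\cup D_{j-1}(x')$, we get
$$
|A_j\cap D_j(x)|\le\min\{|F|,|F'|\},\qquad |A_j\cap D_j(x')|=|F|+|F'|,
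$$
which completes the induction.

It remains to show that many points lie above many points of $A_n$. Fix
$0<\gamma'<\gamma<\Gamma$, and put $\theta=\gamma/\sqrt m$ and
$t=\lceil\gamma'\sqrt m/2\rceil$. Choose $x\in Q_n$ uniformly. Obtain $y$ from
$x$ by changing each $1$ among the last $m$ coordinates to $0$, independently
with probability $\theta$.

The first $k$ coordinates of $y$ are uniform, and the last $m$ are independent
Bernoulli variables with mean $(1-\theta)/2$. So $\Pr[y=z]$ is a decreasing
function of the weight of the last $m$ coordinates of $z$. Among sets of a
given size, the one least likely to contain $y$ therefore consists of the
points where this weight is largest. For both $x$ and $y$ this weight is
asymptotically normal with standard deviation $\sqrt m/2$, and its mean is
smaller for $y$ by $\gamma\sqrt m/2$. Hence
\begin{equation}
\label{eqn:shift}
\Pr[y\in A_n]\ge\Phi\big(\Phi^{-1}(C)-\gamma\big)-o(1).
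\end{equation}

The number $|x|-|y|$ of changed coordinates is binomial with mean
$\gamma\sqrt m/2$, so it is at least $t$ with probability $1-o(1)$. Given $x$,
the point $y$ lies in $D_n(x)$, and each outcome with at least $t$ changes has
probability at most $\theta^t$. By \eqref{eqn:footprint},
$$
\Pr\big[y\in A_n,\ |x|-|y|\ge t\ \big|\ x\big]\le d_n(x)\,\theta^t .
$$
Let $\cA=\{x\colon d_n(x)\ge\theta^{-t}/n\}$. Then
$\Pr[y\in A_n]\le|\cA|/N+1/n+o(1)$. Since $\Phi(\Phi^{-1}(C)-\gamma)>R$,
comparison with \eqref{eqn:shift} gives $|\cA|\ge RN$ for large $n$.

By \eqref{eqn:union}, \eqref{eqn:compare} and \eqref{eqn:distance}, the code
with information set $\cA$ has $P_e\le N\exp(-\theta^{-t}/n)$. Thus
$$
\ln\ln\big(1/P_n(R,C)\big)\ge t\ln(1/\theta)-O(\ln n)
=(\gamma'/4+o(1))\sqrt n\,\ln n .
$$
As $\gamma'$ can be taken arbitrarily close to $\Gamma$, the lower limit in the
theorem is at least $\Gamma/4$.

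\subsection{Converse}

For large $n$, let $w$ be the largest integer with
$(1-1/n)\,\#\{x\colon|x|\ge w\}\ge CN$. Let channel $x$ be an erasure channel,
with erasure probability $1/n$ if $|x|\ge w$ and $1$ otherwise. Then
$\bar I\ge C$. Let $w'$ be the smallest integer with
$\#\{x\colon|x|>w'\}<RN$. By the central limit theorem,
$$
t:=w'-w=(\Gamma/2+o(1))\sqrt n .
$$
Every information set of size at least $RN$ contains an $s$ with $|s|\le w'$.
The number of $x\preceq s$ with $|x|\ge w$ is at most
$V=\sum_{i\le t}\binom ni\le(en/t)^t$. By \eqref{eqn:erased}, every decoder has
$P_e\ge n^{-V}/2$. Hence
$$
\ln\ln\big(1/P_n(R,C)\big)\le t\ln(en/t)+O(\ln\ln n)
=(\Gamma/4+o(1))\sqrt n\,\ln n,
$$
and the theorem follows.\hfill$\square$

\section{Proof of Lemma~\ref{lem:entropy}}
\label{sec:entropy}

We follow the argument by cyclic shifts in \cite{Sasoglu2010}, keeping the
estimates linear in $1-H(p)$. Let $p$ be a distribution on $\cX$, let
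$p_i=p(\cdot-i)$, and let $u$ be uniform. Fix $i\ne j$ and put $d=j-i$. Since
$q$ is prime, $u=\frac1q\sum_{l=0}^{q-1}p_{ld}$. By the triangle inequality,
$\|p-p_{ld}\|_1\le l\|p_i-p_j\|_1$, and so $\|p-u\|_1\le q\|p_i-p_j\|_1$.

Let $\bar p=(p_i+p_j)/2$. The difference $H(\bar p)-H(p)$ is the average of the
divergences of $p_i$ and $p_j$ from $\bar p$. Pinsker's inequality and
\eqref{eqn:chi} give
\begin{equation}
\label{eqn:two-shifts}
H(\bar p)-H(p)\ge\frac{\|p_i-p_j\|_1^2}{8\ln q}
\ge\frac{\|p-u\|_2^2}{8q^2\ln q}\ge\frac{1-H(p)}{8q^3}.
\end{equation}

Now let $r$ be another distribution, and let $i\ne j$ carry its two largest
masses. Both masses are at least $\varepsilon(r)/q$. Thus $p*r$ is a mixture of
$\bar p$, with weight $2\varepsilon(r)/q$, and of shifts of $p$. By concavity
of entropy and \eqref{eqn:two-shifts},
$$
H(p*r)-H(p)\ge\frac{\varepsilon(r)\,(1-H(p))}{4q^4}.
$$
Take for $p$ the posterior of the pair with entropy $b$, and for $r$ that of the
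pair with entropy $a$. They are independent, so with
$\bar\varepsilon=\E\,\varepsilon(r)$,
\begin{equation}
\label{eqn:gain}
\Delta:=H(W^-)-b\ge\frac{\bar\varepsilon\,(1-b)}{4q^4}\ge0 .
\end{equation}
The chain rule gives $H(W^+)=a-\Delta$.

Suppose that $a>0$. Then $\bar\varepsilon>0$, and Fano's inequality gives
$$
a\ln q\le\bar\varepsilon\ln(eq/\bar\varepsilon)\le2\sqrt{eq\bar\varepsilon}.
$$
The outer inequality yields $\bar\varepsilon\ge(a\ln q)^2/(4eq)$, and hence
$\ln(eq/\bar\varepsilon)\le K_q\ln(e/a)$. The first inequality then yields
$\bar\varepsilon\ge a\ln q/(K_q\ln(e/a))$. Substituting this in
\eqref{eqn:gain} proves the lemma.\hfill$\square$

\section{Proof of Lemma~\ref{lem:main}}
\label{sec:main}

In the example \eqref{eqn:example}, every edge has the value $1$ at its lower
end or the value $0$ at its upper end. We show that every process as in
Lemma~\ref{lem:main} ends approximately in such a state. Let
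$\beta(v)=v^{1/\Lambda}$, and define the \emph{defect} of an edge at time $k$
by
$$
\omega_k(x,x')=\min\{1-h_k(x),\ \beta(h_k(x'))\}.
$$
Let $\Omega_{j,k}$ be the sum of $\omega_k$ over all $j$-edges. The key fact is
that the total defect in one direction cannot be increased by a step in
another.

\begin{lemma}
\label{lem:defect}
If $k\ne j$, then $\Omega_{j,k}\le\Omega_{j,k-1}$.
\end{lemma}

\begin{proof}
Partition $Q_n$ into squares in the directions $j$ and $k$. Consider one
square, and let its two $j$-edges carry the values $(u_1,v_1)$ and $(u_2,v_2)$
at time $k-1$, lower end first. Step $k$ applies one gate to $u_1,u_2$, giving
$u^-\ge u^+$, and another to $v_1,v_2$, giving $v^-\ge v^+$. The $j$-edges then
carry $(u^-,v^-)$ and $(u^+,v^+)$. We have
\begin{align*}
(1-u^-)+(1-u^+)&=(1-u_1)+(1-u_2),\\
\beta(v^-)+\beta(v^+)&\le\beta(v_1)+\beta(v_2),\\
(1-u^-)+\beta(v^+)&\le\min\{(1-u_1)+\beta(v_2),\ \beta(v_1)+(1-u_2)\}.
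\end{align*}
The second line holds because $\beta$ is concave. The third holds because
$u^-\ge\max\{u_1,u_2\}$ and $v^+\le\min\{v_1,v_2\}$. Each left side is at least
the sum of the two new defects. The smallest right side is the sum of the two
old defects.
\end{proof}

\begin{lemma}
\label{lem:total}
Under the hypothesis of Lemma~\ref{lem:main},
$\sum_{j=1}^n\Omega_{j,n}\le9nE$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:defect},
\begin{equation}
\label{eqn:gates}
\sum_j\Omega_{j,n}\le\sum_j\Omega_{j,j}
\le\sum_{\text{gates}}\min\{1-b,\beta(a)\}.
\end{equation}
Let $\tau=n^{-\Lambda}\le1/2$. A gate with $\min\{a,1-b\}<\tau$ contributes at
most $1/n$ to the last sum. Together, such gates contribute at most $N/2$.

For the other gates we use the concave function
$$
\psi(v)=\ln(v+\tau)+\ln(1-v+\tau),
$$
which maps $[0,1]$ into $[\ln\tau,0]$. No gate increases the sum of $\psi$ over
the stored values, and all gates together decrease it by at most
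$N\Lambda\ln n$.

Consider a gate with $\min\{a,1-b\}\ge\tau$, and put $\xi=\Delta(b-a+\Delta)$.
The gate lowers each of the products $(a+\tau)(b+\tau)$ and
$(1-a+\tau)(1-b+\tau)$ by exactly $\xi$. These products are at most $4ab$ and
$4(1-a)(1-b)$, respectively. By hypothesis,
$$
\xi\ge\kappa^2a(1-b)\big(b-a+a(1-b)\big)=\kappa^2ab(1-a)(1-b).
$$
Using $-\ln(1-z)\ge z$, we see that the sum of $\psi$ decreases by at least
$$
\frac{\xi}{4ab}+\frac{\xi}{4(1-a)(1-b)}
\ge\frac{\kappa^2}4\big[(1-a)(1-b)+ab\big]\ge\frac{\kappa^2}8(1-b).
$$
For the last inequality, use the first term in the bracket if $a\le1/2$ and the
second if $a>1/2$. The right side of \eqref{eqn:gates} is therefore at most
$N/2+8N\Lambda\kappa^{-2}\ln n\le9nE$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
For \eqref{eqn:count} we may assume that $\eta<1-\delta$. Partition $Q_n$ into
$$
\cG=\{h_n\le\eta\},\qquad\cM=\{\eta<h_n<1-\delta\},\qquad
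\cB=\{h_n\ge1-\delta\},
$$
and let $f$ equal $1$, $0$ and $-1$ on these sets, respectively. Call an edge
$(x,x')$ \emph{irregular} if $x\notin\cB$ and $x'\notin\cG$. Such an edge has
$\omega_n(x,x')\ge\min\{\delta,\eta^{1/\Lambda}\}$. By Lemma~\ref{lem:total},
the number $J$ of irregular edges satisfies
$$
J\le\frac{9nE}{\min\{\delta,\eta^{1/\Lambda}\}}.
$$
If $x\in\cB$ or $x'\in\cG$, then
$$
\one_{\cM}(x)+\one_{\cM}(x')\le f(x')-f(x).
$$
On an irregular edge, the left side equals the right side plus $2$. Each point
$x$ is the upper end of $|x|$ edges and the lower end of $n-|x|$ edges. Summing
over all edges, we obtain
$$
n|\cM|\le\sum_xf(x)(2|x|-n)+2J\le\sum_x\big|2|x|-n\big|+2J .
$$
The last sum equals $2\lceil n/2\rceil\sigma_n\le(n+1)\sigma_n$. This proves
\eqref{eqn:count}.

For \eqref{eqn:good}, take $\eta=e^{-\Lambda}$, so that
$\min\{\delta,\eta^{1/\Lambda}\}\ge\delta/e$. Since the sum of the values is
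conserved,
$$
\sum_x(1-h_0(x))-|\cG|\le\sum_{x\notin\cG}(1-h_n(x))
=\int_0^1\#\{x\colon\eta<h_n(x)<1-\delta\}\,d\delta .
$$
Bound the integrand by $N$ for $\delta<1/n$, and by \eqref{eqn:count}
otherwise. The integral is then at most
$\sigma_n+2N/n+18eE\ln n$. Since $E\ln n\ge(\ln2)^2N/n$, this is at most
$\sigma_n+54E\ln n$.
\end{proof}

\begin{remark}
The use of a potential function in place of a martingale follows Alsan and
Telatar \cite{AlsanTelatar2016}. The summation over edges is the classical
proof that majority maximizes the total influence of a monotone Boolean
function \cite{ODonnell2014}. The order structure of $Q_n$ was used by Abbe and
Ye \cite{AbbeYe2020}, through chains, to count the unpolarized indices of
Reed--Muller codes over identical channels.
\end{remark}

\section{Discussion}

The example \eqref{eqn:example} changes with $n$, but slow polarization also
occurs along a single infinite sequence. Identify $x$ with the time
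$\sum_jx_j2^{j-1}$. Put any erasure channel at time $0$, and for each $n\ge1$
put the example of length $2^{n-1}$ at times $2^{n-1},\dotsc,2^n-1$. All
synthesized channels are then erasure channels. In the last step of the
transform of length $2^n$, at least $\sigma_{n-1}$ gates combine the erasure
probability $1/2$ with some $z\in[0,1]$. The outputs are $z/2$ and $(1+z)/2$,
and one of them lies in $[1/4,3/4]$. So a fraction $\Omega(1/\sqrt n)$ is
unpolarized at every length.

Larger linear kernels do not remove the obstruction. Let
$U=\mathbf G^{\otimes n}X$ for an invertible $\ell\times\ell$ matrix
$\mathbf G$ over $\cX$. Write $\mathbf G=\mathbf L\mathbf T\mathbf P$, with
$\mathbf L$ lower triangular, $\mathbf T$ upper triangular and $\mathbf P$ a
permutation matrix. The factor $\mathbf L^{\otimes n}$ changes no $H_s$, and
$\mathbf P^{\otimes n}$ relabels the inputs, so we may take
$\mathbf G=\mathbf T$. Use the channels \eqref{eqn:example} on
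$\{0,\dotsc,\ell-1\}^n$, with $|x|=\sum_jx_j$ and $w$ the most frequent value
of $|x|$. Then $Y$ determines $U_s$ for $|s|>w$. For $|s|=w$, the symbol $U_s$
is a nonzero multiple of $X_s$ plus a function of $Y$. The vector
$(U_s)_{|s|<w}$ is uniform and independent of $Y$ and $(X_x)_{|x|\ge w}$. Hence
$H_s=1/2$ whenever $|s|=w$. By Chebyshev's inequality, these indices form a
fraction $\Omega(1/(\ell\sqrt n))$ of the total.

Primality of $q$ entered the proofs of the theorems only through
Lemma~\ref{lem:entropy}. For a composite alphabet size, one can split each
input into digits of prime sizes and decode the digits in turn, as in
\cite{STA2009}. Applying Theorem~\ref{thm:gap} to each digit gives, for large
$n$, multilevel polar codes of rate at least $\bar I-7/\sqrt n$ with vanishing
error probability.

The leading constants in Theorems~\ref{thm:sperner} and~\ref{thm:error} are
exact, while Theorem~\ref{thm:gap} determines only the order of the gap to
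capacity. We do not know the best constant there.

\end{document}
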